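\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathcal{P}_2(\mathbf{R}^d)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}_{\mathcal{F}}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Gradient method for functionals of probability measures with the optimal rate $n^{-2-2/d}$ by compactness of transport maps}
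\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimization of $\cF+\cH$ over probability measures on $\R^d$, where $\cF$ is transport convex and transport $L$-smooth, and $\cH$ is a known convex regularizer such as the negative entropy. Existing accelerated methods have error $\mathrm{O}(n^{-2})$ after $n$ gradient evaluations. We give a deterministic method with error $\mathrm{O}(n^{-2-2/d})$, provided that a minimizer has a finite moment of some order $q>2$. The method replaces Nesterov's momentum variable by the barycenter of a log-concave distribution on transport maps. A matching lower bound shows that this rate is optimal for deterministic methods, up to a constant factor, in every dimension. For $q=2$, the worst-case rate is $n^{-2}$ even on the real line. Our bounds count gradient evaluations and proximal steps, not arithmetic operations.
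\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the number of gradient evaluations needed to minimize a convex functional of a probability measure. Write $\PP$ for the probability measures on $\R^d$ with finite second moment. The problem is
\begin{equation}\label{eq:problem}
\text{minimize}\quad \cE(\mu):=\cF(\mu)+\cH(\mu)\quad\text{subject to}\quad\mu\in\PP .
\end{equation}
Here $\cF$ is smooth and is accessed through its gradient, while $\cH$ is known and may take the value $+\infty$. A minimizer $\mu_*$ is supposed to exist. Free energies and the Kullback--Leibler divergence are typical objectives.

For $\cH=0$, Tanaka \cite[Theorem 5.5]{Tan} applied Nesterov's momentum to transport maps and proved the rate $\mathrm{O}(n^{-2})$. In a general Hilbert space this rate cannot be improved. However, every measure is the push-forward of a Gaussian by the gradient of a convex function, and a moment bound of order $q>2$ confines these gradients to a compact set. We use this compactness to obtain a faster rate, and we determine exactly how much can be gained.

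\subsection{Related work}

Accelerated flows of measures are analyzed in \cite{CLTW}. The discrete rate $\mathrm{O}(n^{-2})$ for smooth functionals is proved in \cite{Tan,TLG}. For composite problems, Salim, Korba, and Luise \cite{SKL} obtained $\mathrm{O}(n^{-1})$. The best results known to us are those of Ushiyama et al.\ \cite{Ush} and Nyl\"of et al.\ \cite{Nyl}. Both obtain $\mathrm{O}(n^{-2})$ by taking proximal steps in the cone of optimal transport maps from a reference measure, and we use the same proximal map. Nyl\"of et al.\ also show that $n^{-2}$ is minimax optimal in sufficiently high dimension. This leaves open the rate as $n\to\infty$ on a given space $\R^d$.

In Euclidean optimization, cuts through a barycenter go back to Levin and Newman (see \cite[Section 2.1]{Bub}), and Lan \cite{Lan} combined cuts with momentum. Mart\'inez-Rubio et al.\ \cite{MBGM} and Loginov et al.\ \cite{Log} recently obtained rates faster than $n^{-2}$ on sets such as the $\ell_1$ ball. In particular, \cite{Log} attains $n^{-3}$ there, up to logarithms, by an accelerated level method with Steiner points. Thus the principle that a suitable center improves acceleration on a small set is not ours. We use a different center, defined through the Wills functional \cite{Vit}, and estimate this functional by covering numbers and local Gaussian widths as Mourtada \cite{Mou} does. Covering numbers of transport maps have been derived from those of convex functions before, for example in \cite{MAM}.

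\subsection{Contribution}

Suppose that $\cF$ is transport convex and transport $L$-smooth, that $\cH$ is convex along generalized geodesics with a Gaussian base, and that $\int|x|^q\dd\mu_*\le R^q$. We prove that the best worst-case error of a deterministic method with $n$ gradient evaluations is, up to factors depending only on $d$ and $q$,
\begin{equation}\label{eq:summary}
\frac{LR^2}{n^{2+2/d}}\quad\text{if } q>2,
\qquad\qquad
\frac{LR^2}{n^{2}}\quad\text{if } q=2 .
\end{equation}
For $q>2$, the rate $n^{-2}$ thus improves to $n^{-4}$ on the line, $n^{-3}$ in the plane, and $n^{-8/3}$ in three dimensions. There is no logarithmic loss, and no regularity of $\mu_*$ is required.

The upper bound rests on a cutting scheme in Hilbert space and on a geometric estimate for gradients of convex functions. The case $d=2$ of this estimate is critical and needs a separate argument. For the lower bound, the usual hard functions on a Hilbert space cannot be used directly, because $\cF$ may depend on a map only through its push-forward. We embed them into functionals of measures while keeping convexity and smoothness.

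For $\cH=0$, the setting of \cite[Theorem 5.5]{Tan}, our scheme converges exponentially. This case is much easier: as observed in \cite{Ush} (see also \cite{DFN}), some minimizer is then a Dirac measure.

\begin{rem}
Our barycenters are integrals over spaces of finite but very large dimension. As with the classical center of gravity method, we claim no practical efficiency, and we report no experiments. Also, we impose convexity and smoothness of $\cF$ globally, as in \cite{Tan}, whereas \cite{Ush} needs them only on a feasible set.
\end{rem}

\subsection{Organization of this paper}

Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:method} describes the method, and Section~\ref{sec:size} states the geometric estimate. Section~\ref{sec:rates} gives the upper and lower bounds. Section~\ref{sec:concl} lists open questions. The longer proofs are collected in Appendix~\ref{sec:proofs}.

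\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm and inner product are $|x|$ and $x\cdot y$. The reference measure $\mu_0$ is the standard Gaussian on $\R^d$, with density $\rho_0$. The Hilbert space $\XX:=L^2(\mu_0;\R^d)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $X_\#\mu$ for a push-forward and put $m_q(\mu):=(\int|x|^q\dd\mu)^{1/q}$. Positive constants $c$ and $C$ depend only on $d$ and $q$ and may change between occurrences.

Let
\[
\cB:=\{X\in\XX : X=\nabla\varphi\text{ a.e.\ for a convex }\varphi:\R^d\to\R\}.
\]
By Brenier's theorem \cite{Bre}, $X\mapsto X_\#\mu_0$ is a bijection from $\cB$ onto $\PP$. Moreover, $X\in\cB$ if and only if $\|X-\mathrm{id}\|=W_2(\mu_0,X_\#\mu_0)$, where $W_2$ is the Wasserstein distance. Hence $\cB$ is a closed convex cone.

\subsection{Functional of a measure}

\begin{assump}\label{as:F}
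The functional $\cF:\PP\to\R$ has a gradient $\cG[\mu]\in L^2(\mu;\R^d)$ such that, for all $\mu\in\PP$ and $S,T\in L^2(\mu;\R^d)$,
\begin{equation}\label{eq:F}
0\le\cF(T_\#\mu)-\cF(S_\#\mu)-\int\cG[S_\#\mu](S)\cdot(T-S)\dd\mu\le\frac L2\int|T-S|^2\dd\mu .
\end{equation}
\end{assump}

These inequalities are the transport convexity and transport $L$-smoothness of \cite[Definitions 4.1 and 4.5]{Tan}. They hold for potential and interaction energies given by smooth convex functions.

\begin{assump}\label{as:H}
The functional $\cH:\PP\to(-\infty,\infty]$ is $W_2$-lower semicontinuous and not identically $+\infty$, and $X\mapsto\cH(X_\#\mu_0)$ is convex on $\cB$.
\end{assump}

This is convexity along generalized geodesics with base $\mu_0$, as in \cite{Ush,Nyl}. Examples are $\cH=0$, the negative entropy, and $\int\rho^m\dd x$ for $m>1$ \cite[Section 9.3]{AGS}.

\begin{dfn}
For $L,R>0$ and $2\le q<\infty$, the class $\mathfrak{C}(L,R,q)$ consists of the pairs $(\cF,\cH)$ that satisfy Assumptions~\ref{as:F} and~\ref{as:H} and for which \eqref{eq:problem} has a minimizer $\mu_*$ with $m_q(\mu_*)\le R$.
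\end{dfn}

Note that all moments are finite if $\mu_*$ is log-concave or compactly supported. We put $E(X):=\cE(X_\#\mu_0)$, which is convex on $\cB$. We also put $E_*:=\cE(\mu_*)$ and let $X_*\in\cB$ be the map representing $\mu_*$.

\subsection{Proximal gradient step}

For $Y\in\XX$, let $D:=\cG[Y_\#\mu_0]\circ Y$ and define
\begin{equation}\label{eq:step}
Y^+:=\operatorname*{argmin}_{U\in\cB}\Big\{\cH(U_\#\mu_0)+\langle D,U\rangle+\frac L2\|U-Y\|^2\Big\},
\qquad g:=L(Y-Y^+).
\end{equation}
The minimizer exists and is unique by Assumption~\ref{as:H}. One \emph{step} means one evaluation of \eqref{eq:step}, and it uses one gradient of $\cF$. The next inequality is standard \cite[Lemma 2.3]{BT}.

\begin{prop}
For every $Y\in\XX$ and $U\in\cB$,
\begin{equation}\label{eq:prox}
E(Y^+)\le E(U)+\langle g,Y-U\rangle-\frac{\|g\|^2}{2L}.
\end{equation}
In particular, $E(0^+)-E_*\le L\|X_*\|^2/2$.
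\end{prop}

\begin{proof}
The two sides of \eqref{eq:F} give $\cF(Y^+_\#\mu_0)\le\cF(U_\#\mu_0)+\langle D,Y^+-U\rangle+\|g\|^2/(2L)$. Optimality of $Y^+$ gives $\cH(Y^+_\#\mu_0)\le\cH(U_\#\mu_0)+\langle g-D,Y^+-U\rangle$. Add these and use $Y^+=Y-g/L$. For the last claim take $Y=0$ and $U=X_*$, and maximize over $g$.
\end{proof}

\section{Accelerated gradient method with cuts}\label{sec:method}

Throughout this section, $K\subset\XX$ is a known bounded convex set containing $X_*$, and $\gamma>0$. We also fix a \emph{polytope} $A\subset\XX$, that is, the convex hull of finitely many maps.

\subsection{Barycenters of transport maps}

\begin{dfn}
For a nonempty bounded subset $B$ of a finite-dimensional subspace $\mathbb{V}\subset\XX$, the Wills functional at scale $\gamma$ is
\[
\Omega_\gamma(B):=(2\pi\gamma^2)^{-\dim\mathbb{V}/2}\int_{\mathbb{V}}\exp\Big(-\frac{\dist(U,B)^2}{2\gamma^2}\Big)\dd U .
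\]
The \emph{cost} of $A$ as a model of $K$ is
\[
\Gamma_\gamma(K,A):=\log\Omega_\gamma(A)+\sup_{U\in K}\frac{\dist(U,A)^2}{2\gamma^2}.
\]
\end{dfn}

Given nonzero $g_1,g_2,\ldots\in\XX$, we define \emph{centers} $Z_1,Z_2,\ldots$ recursively. Take a finite-dimensional subspace $\mathbb{V}$ containing $A$ and $g_1,\dots,g_{j-1}$. Then $Z_j$ is the barycenter of the log-concave weight $\exp(-\dist(U,A)^2/(2\gamma^2))$ on
\begin{equation}\label{eq:region}
\Pi_{j-1}:=\{U\in\mathbb{V}:\langle g_i,U-Z_i\rangle\le0\text{ for all }i<j\}.
\end{equation}
Enlarging $\mathbb{V}$ only multiplies the weight by a centered Gaussian in the new orthogonal directions. Therefore neither $\Omega_\gamma$ nor $Z_j$ depends on $\mathbb{V}$.

\begin{prop}\label{prop:cuts}
The centers are well defined. If $M>14\,\Gamma_\gamma(K,A)$, then for every $U\in K$ there is $j\le M$ with $\langle g_j,Z_j-U\rangle<\gamma\|g_j\|$.
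\end{prop}

\subsection{One stage of the method}

A stage receives a map $X\in\cB$ with $E(X)<\infty$ and a target accuracy $\eps>0$. Put
\[
\tau:=\frac{\eps}{L\gamma^2},\qquad M:=\lfloor14\,\Gamma_\gamma(K,A)\rfloor+1,\qquad j:=1 .
\]
Repeat the following while $j\le M$.
\begin{enumerate}
\item Set $Y:=(X+\tau Z_j)/(1+\tau)$ and compute $Y^+$ and $g$ by \eqref{eq:step}. If $g=0$, end the stage and return $Y^+$.
\item If $\langle g,Z_j-Y\rangle+\eps<\gamma\|g\|$, make a \emph{descent}: replace $X$ by $Y^+$.
\item Otherwise make a \emph{cut}: store $(Y_j,Y_j^+,g_j):=(Y,Y^+,g)$ and increase $j$ by one.
\end{enumerate}
After $M$ cuts, choose weights $\lambda_j\ge0$ with sum one such that
\begin{equation}\label{eq:cert}
\sup_{U\in K}\sum_{j=1}^M\lambda_j\langle g_j,Y_j-U\rangle\le\eps ,
\end{equation}
and return $\sum_j\lambda_jY_j^+$. These weights form an accuracy certificate in the sense of \cite{NOR}. Finding them needs no further access to $\cF$, and values of $\cF$ are never used.

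\begin{prop}\label{prop:stage}
Weights satisfying \eqref{eq:cert} exist. If the input satisfies $E(X)-E_*\le\Delta$, then the stage takes at most
\[
14\,\Gamma_\gamma(K,A)+1+\frac{2L\gamma^2\Delta}{\eps^2}
\]
steps and returns a map $X'\in\cB$ with $E(X')-E_*\le\eps$.
\end{prop}

Both propositions are proved in Section~\ref{sec:pf_method}.

\section{Size of the set of transport maps}\label{sec:size}

If $m_q(\mu_*)\le R$, then $X_*$ belongs to the convex set
\[
K_{q,R}:=\Big\{X\in\cB:\int|X|^q\dd\mu_0\le R^q\Big\}.
\]
The trivial model $A=\{0\}$ has cost at most $(R/\gamma)^2/2$, which leads to the rate $n^{-2}$. The next theorem lowers the exponent.

\begin{thm}\label{thm:size}
Let $d\ge1$ and $q>2$. For all $R,\gamma>0$ there is a polytope $A\subset\XX$ with
\[
\Gamma_\gamma(K_{q,R},A)\le C\,(R/\gamma)^{2d/(d+2)} .
\]
\end{thm}

The proof is in Section~\ref{sec:pf_size}. On each unit cube, $A$ is the convex hull of a net of gradients of convex functions. For $d\ne2$, Bronshtein's entropy bound and chaining control its cost. For $d=2$ they lose a logarithm. We remove it by showing that a convex function is nearly one-dimensional in most of the region where its Hessian is large.

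\section{Estimate of the convergence rates}\label{sec:rates}

\subsection{Convergence rates of the accelerated method}

The full method starts from $X^{(0)}:=0^+$. For $k=1,2,\dots$, it obtains $X^{(k)}$ from $X^{(k-1)}$ by one stage with
\begin{equation}\label{eq:param}
K=K_{q,R},\qquad\gamma_k=R\,2^{-k(1/2+1/d)},\qquad\eps_k=LR^2\,2^{-k(2+2/d)},
\end{equation}
and with the polytope that Theorem~\ref{thm:size} provides for $\gamma_k$. After $n$ steps it reports $\hat\mu_n:=X^{(k)}_\#\mu_0$, where $X^{(k)}$ is the most recent of these maps.

\begin{thm}[Main theorem]\label{thm:main}
Let $d\ge1$, $q>2$, and $(\cF,\cH)\in\mathfrak{C}(L,R,q)$. Then, for all $n\ge1$,
\[
\cE(\hat\mu_n)-\cE(\mu_*)\le\frac{C\,LR^2}{n^{2+2/d}},
\]
where $C$ depends only on $d$ and $q$.
\end{thm}

\begin{rem}
If values of $\cE$ are available, $R$ and $q$ need not be known. Run copies $j=1,2,\dots$ of the method with $(R,q)=(j,2+1/j)$, give copy $j$ a fraction $2^{-j}$ of the steps, and report the best output. If $\mu_*$ has a finite moment of some order above $2$, then some copy has valid parameters, so the error is $\mathrm{O}(n^{-2-2/d})$ as $n\to\infty$.
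\end{rem}

Without a regularizer, one stage with a smaller set $K$ gives an exponential rate.

\begin{thm}\label{thm:smooth}
Let $(\cF,0)\in\mathfrak{C}(L,R,2)$. For every $\eps>0$, a measure $\hat\mu$ with $\cF(\hat\mu)-\cF(\mu_*)\le\eps$ can be found with at most $14\,d\log(1+LR^2/\eps)+3$ gradient evaluations.
\end{thm}

\subsection{Optimality of the rates}

A \emph{deterministic method with $n$ queries} knows $d,q,L,R$, and $\cH$. It chooses $n$ arbitrary measures $\mu\in\PP$ adaptively, and for each one it receives $\cF(\mu)$ and the whole vector field $\cG[\mu]$. It then outputs a measure $\hat\mu$. All other computation is free.

\begin{thm}\label{thm:lower}
Let $d,n\ge1$, $q\ge2$, and $L,R>0$. There is a functional $\cH$ such that, for every deterministic method with $n$ queries, some $\cF$ with $(\cF,\cH)\in\mathfrak{C}(L,R,q)$ gives
\[
\cE(\hat\mu)-\cE(\mu_*)\ge
\begin{cases}
c\,LR^2\,n^{-2-2/d}&(q>2),\\
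c\,LR^2\,n^{-2}&(q=2),
\end{cases}
\]
where $c>0$ depends only on $d$ and $q$.
\end{thm}

For $q=2$, FISTA in $\XX$ started at the zero map has error at most $2LR^2/(n+1)^2$ \cite{BT,Nyl}. Together with Theorems~\ref{thm:main} and~\ref{thm:lower}, this gives \eqref{eq:summary}. The theorems of this section are proved in Sections~\ref{sec:pf_rates} and~\ref{sec:pf_lower}.

\section{Concluding remarks and topics for future work}\label{sec:concl}

Although $\PP$ is infinite-dimensional, the optimal rate on it depends on $d$, and it is strictly faster than Nesterov's rate as soon as a moment of order $q>2$ is bounded. Three questions remain. The first is whether this rate can be reached with polynomially many arithmetic operations besides the steps \eqref{eq:step}. The second is the optimal rate for a fixed regularizer such as the entropy; Theorem~\ref{thm:lower} uses a worst-case regularizer, so a particular one may allow faster convergence. The third is how the constants depend on $d$ and $q$.

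\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs about the method}\label{sec:pf_method}

We use two classical inequalities. By Gr\"unbaum's inequality for log-concave densities \cite[Lemma 5.12]{LV}, every closed half-space containing the barycenter carries at least a fraction $1/e$ of the mass. By \v{S}id\'ak's inequality \cite{Sid}, centered jointly Gaussian variables $\xi_j$ satisfy $\Pr(|\xi_j|\le1\text{ for all }j)\ge\prod_j\Pr(|\xi_j|\le1)$.

\begin{proof}[Proof of Proposition~\ref{prop:cuts}]
Fix $U\in K$, and let $\mathbb{V}$ contain $A$, $U$, and $g_1,\dots,g_M$. With $\Pi_j$ as in \eqref{eq:region}, put
\[
v_j:=(2\pi\gamma^2)^{-\dim\mathbb{V}/2}\int_{\Pi_j}\exp\Big(-\frac{\dist(U',A)^2}{2\gamma^2}\Big)\dd U' .
\]
Then $v_0=\Omega_\gamma(A)$. Gr\"unbaum's inequality, applied to both sides of the $j$th cut, gives $v_{j-1}/e\le v_j\le(1-1/e)v_{j-1}$. So all $v_j$ are positive, the centers are well defined, and
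\begin{equation}\label{eq:vup}
v_M\le0.633^M\,\Omega_\gamma(A).
\end{equation}

Suppose that $\langle g_j,Z_j-U\rangle\ge\gamma\|g_j\|$ for all $j\le M$. Then $\Pi_M$ contains $U+\Sigma$, where
\[
\Sigma:=\{\xi\in\mathbb{V}:|\langle g_j,\xi\rangle|\le\gamma\|g_j\|\text{ for all }j\le M\}.
\]
Let $U-z$ be the point of $A$ nearest to $U$, so that $\dist(U+\xi,A)\le\|z+\xi\|$. The average of $\exp(-\|z\pm\xi\|^2/(2\gamma^2))$ over the two signs is at least $\exp(-(\|z\|^2+\|\xi\|^2)/(2\gamma^2))$. Since $\Sigma=-\Sigma$, and a standard normal variable lies in $[-1,1]$ with probability above $0.682$, \v{S}id\'ak's inequality gives
\[
v_M\ge0.682^M\exp\Big(-\frac{\|z\|^2}{2\gamma^2}\Big).
\]
With \eqref{eq:vup} this yields $M\log(0.682/0.633)\le\Gamma_\gamma(K,A)$. The logarithm exceeds $1/14$, which contradicts the choice of $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
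If $g=0$ at some step, then $Y^+$ is optimal by \eqref{eq:prox}. At a descent, $Y-X=\tau(Z_j-Y)$. Hence \eqref{eq:prox} with $U=X$ gives
\[
E(Y^+)-E(X)\le\tau(\gamma\|g\|-\eps)-\frac{\|g\|^2}{2L}\le-\tau\eps+\frac{L\tau^2\gamma^2}{2}=-\frac{\eps^2}{2L\gamma^2}.
\]
Cuts leave $X$ unchanged, so there are at most $2L\gamma^2\Delta/\eps^2$ descents. There are at most $M$ other steps.

Suppose that $M$ cuts have been made. For $U\in K$, take $j$ from Proposition~\ref{prop:cuts}. The condition for a cut gives
\[
\langle g_j,Y_j-U\rangle=\langle g_j,Z_j-U\rangle-\langle g_j,Z_j-Y_j\rangle<\gamma\|g_j\|-(\gamma\|g_j\|-\eps)=\eps .
\]
Thus the convex set $\{(\langle g_j,Y_j-U\rangle)_{j\le M}:U\in K\}\subset\R^M$ is disjoint from $(\eps,\infty)^M$. A separating linear functional has nonnegative coefficients, and after normalization they satisfy \eqref{eq:cert}. Finally, convexity of $E$, \eqref{eq:prox}, and $X_*\in K$ give
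\[
E\Big(\sum_j\lambda_jY_j^+\Big)-E_*\le\sum_j\lambda_j\langle g_j,Y_j-X_*\rangle\le\eps .\qedhere
\]
\end{proof}

\subsection{Proofs about the set of transport maps}\label{sec:pf_size}

\subsubsection{Gaussian widths and convex functions}

Let $N(B,s)$ be the least number of sets of diameter at most $s$ that cover $B$. For a bounded finite-dimensional subset $B$ of a Hilbert space, let $w(B):=\mathbb{E}\sup_{x\in B}\langle G,x\rangle$, where $G$ is a standard Gaussian vector in a subspace containing $B$. This width is unchanged by translations and by taking convex hulls. We use three standard facts \cite[Chapters 5 and 13]{BLM}:
\begin{itemize}
\item Dudley's bound: $w(B)\le C\int_0^{\diam B}\sqrt{\log N(B,s)}\dd s$.
\item The Sudakov--Fernique comparison: $w(JB)\le\|J\|\,w(B)$ for linear maps $J$.
\item Gaussian concentration: $\log\mathbb{E}e^{f(G)}\le\mathbb{E}f(G)+\mathrm{Lip}(f)^2/2$.
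\end{itemize}
The functional $\Omega_\gamma$ is translation invariant and subadditive under unions. It is multiplicative under sums of sets that lie in orthogonal subspaces. Expanding the square shows that $\Omega_\gamma(B)=\mathbb{E}\exp\sup_{x\in B}(\langle G,x\rangle/\gamma-\|x\|^2/(2\gamma^2))$. Translate $B$ so that it contains $0$, drop the quadratic term, and apply concentration. This gives
\begin{equation}\label{eq:wills}
\log\Omega_\gamma(B)\le\frac{w(B)}{\gamma}+\frac{(\diam B)^2}{2\gamma^2}.
\end{equation}

Put $Q:=[0,1]^d$ and $Q^*:=[-1,2]^d$, and write $\osc_I\nabla\varphi:=\diam\nabla\varphi(I)$. Part (c) below is a reverse Poincar\'e inequality of the kind used in \cite{DM}.

\begin{lem}\label{lem:convex}
Let $\varphi,\psi:\R^d\to\R$ be convex. In (b) and (c), let them also be smooth.
\begin{enumerate}
\item[(a)] Every subgradient of $\varphi$ at a point of $Q$ has norm at most $C\int_{Q^*}|\nabla\varphi|$.
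\item[(b)] $\osc_Q\nabla\varphi\le C\int_{Q^*}\Delta\varphi$.
\item[(c)] If $|\varphi-\psi|\le t$ on a cube $I$ of side $r$, then
\[
\int_I|\nabla\varphi-\nabla\psi|^2\le Cr^{d-1}t\,\big(t/r+\osc_I\nabla\varphi+\osc_I\nabla\psi\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $v\ne0$ be a subgradient at $x\in Q$. The ball of radius $1/4$ about $x+v/(2|v|)$ lies in $Q^*$. For almost every $y$ in this ball, monotonicity gives
\[
\tfrac34|\nabla\varphi(y)|\ge\nabla\varphi(y)\cdot(y-x)\ge v\cdot(y-x)\ge\tfrac14|v| .
\]
Integrate over the ball.

(b) Subtract a linear function so that $\nabla\varphi$ has mean zero on $Q^*$. Then use (a), the $L^1$ Poincar\'e inequality, and $|\nabla^2\varphi|\le\Delta\varphi$.

(c) Let $\omega$ be the sum of the two oscillations. Let $u$ be the restriction of $\varphi-\psi$ to a segment that crosses $I$ parallel to an edge. By convexity $\int|u''|\le\omega$, so $|u'|\le2t/r+\omega$ by the mean value theorem. Integration by parts gives $\int(u')^2\le2t(2t/r+\omega)+t\omega$. Integrate over the other variables and sum over the $d$ directions.
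\end{proof}

Bronshtein's theorem \cite{Bro} concerns the convex $1$-Lipschitz functions on a fixed cube that vanish at a fixed point. For each $t>0$, they can be partitioned into at most $\exp(Ct^{-d/2})$ classes of diameter at most $t$ in the supremum norm. Consider the convex set
\[
K_Q:=\{\nabla\varphi|_Q:\varphi:\R^d\to\R\text{ is convex and $1$-Lipschitz}\}\subset L^2(Q;\R^d),
\]
where $Q$ carries Lebesgue measure. Its diameter is at most $2$. By mollification, smooth $\varphi$ give a dense subset, so it suffices to consider them when we estimate covering numbers. Bronshtein's theorem and Lemma~\ref{lem:convex}(c), with $t$ a small multiple of $s^2$, give
\begin{equation}\label{eq:entropy}
\log N(K_Q,s)\le Cs^{-d}\qquad(s>0).
\end{equation}

\subsubsection{A refined covering in dimension two}

A dyadic number means a number $2^{-j}$ with an integer $j\ge0$.

\begin{lem}\label{lem:plane}
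Let $d=2$ and $0<a\le1$, and let $h\in(a/2,a]$ be dyadic. Let $P$ be the orthogonal projection of $L^2(Q;\R^2)$ onto the fields that are constant on each dyadic square of side $h$, and let $P^\perp:=\mathrm{Id}-P$. There are absolute constants $C_0\ge1$ and $C$ such that
\[
\log N(P^\perp K_Q,C_0s)\le Cs^{-2}(a/s)^{1/4}\qquad(s\ge a).
\]
\end{lem}

\begin{proof}
Let $\varphi$ be smooth, convex, and $1$-Lipschitz, with $\varphi(0)=0$. By the divergence theorem, $\Delta\varphi$ has integral at most $C$ over any fixed disc. Let $O\subset Q$ be a union of dyadic $h$-squares, on each of which $\osc\nabla\varphi\le\omega$. The $L^1$ Poincar\'e inequality on these squares gives
\begin{equation}\label{eq:linear}
\int_O|P^\perp\nabla\varphi|^2\le\omega\int_O|P^\perp\nabla\varphi|\le C\omega h\int_Q\Delta\varphi\le C\omega a .
\end{equation}
With $O=Q$ and $\omega=2$, we get $\diam P^\perp K_Q\le C\sqrt a$. This settles the case $s\ge\sqrt a$.

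Now let $a\le s<\sqrt a$. Put
\[
k:=\lfloor(s/a)^{1/3}\rfloor,\qquad t:=s^2,\qquad\Theta:=\frac1{kt}.
\]
Since $ks\le a^{1/3}\le1$, there is a dyadic $r\in[ks,2ks)$, and $r\ge h$. Divide $Q$ into $r^{-2}$ dyadic \emph{cells} of side $r$.

\emph{Step 1: averaged Hessians.} For a cell $I$, let $B_I$ be the concentric disc of radius $5r$, and put $\Lambda_I:=r^{-2}\int_{B_I}\nabla^2\varphi$. We claim that
\begin{equation}\label{eq:hess}
\osc_I\nabla\varphi\le Cr\tr\Lambda_I,\qquad\sum_Ir^2\tr\Lambda_I\le C,\qquad\sum_Ir^2\det\Lambda_I\le C .
\end{equation}
The first bound is Lemma~\ref{lem:convex}(b) after scaling. The second holds because the discs $B_I$ have bounded overlap. For the third, let $\tilde\varphi$ be the convolution of $\varphi$ with a smooth, compactly supported probability density that is at least $cr^{-2}$ on the disc of radius $6r$ about $0$. Then $\nabla^2\tilde\varphi\succeq c\Lambda_I$ on $I$. The map $\nabla\tilde\varphi$ takes values in the unit disc, and by convexity it is injective on the set where its Jacobian is nonzero. Hence $\int\det\nabla^2\tilde\varphi\le\pi$, and the third bound follows.

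Call $I$ \emph{good} if $\tr\Lambda_I\le k^2$, and \emph{bad} otherwise. By \eqref{eq:linear} and \eqref{eq:hess},
\begin{equation}\label{eq:good}
\sum_{I\text{ good}}\int_I|P^\perp\nabla\varphi|^2\le Crk^2a\le Ck^3sa\le Cs^2 .
\end{equation}

\emph{Step 2: thin rectangles on bad cells.} For a bad cell, the smaller eigenvalue of $\Lambda_I$ is at most $2k^{-2}\det\Lambda_I$. Among the $k$ unit vectors with angles $0,\pi/k,\dots,(k-1)\pi/k$, choose $e'$ within angle $\pi/(2k)$ of a corresponding eigenvector. Then
\[
e'\cdot\Lambda_Ie'\le Ck^{-2}(\det\Lambda_I+\tr\Lambda_I).
\]
Let $e$ be the rotation of $e'$ by $\pi/2$. The square of side $2r$ that is concentric with $I$ and has sides parallel to $e$ and $e'$ contains $I$. Cut it into $k$ rectangles of length $2r/k$ along $e$ and $2r$ along $e'$.

For each rectangle, fix an affine bijection $\Phi_j$ from $Q$ onto it, and put $\varphi_j:=\varphi\circ\Phi_j$ and $b_j:=\osc_Q\nabla\varphi_j$. By Lemma~\ref{lem:convex}(b) and a change of variables,
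\[
b_j\le C\int_{Q^*}\Delta\varphi_j=Ck\int_{\Phi_j(Q^*)}\big(k^{-2}\partial_e^2\varphi+\partial_{e'}^2\varphi\big).
\]
The $k$ sets $\Phi_j(Q^*)$ of this cell lie in $B_I$, and almost every point belongs to at most three of them. So their numbers $b_j$ sum to at most $Cr^2(\tr\Lambda_I+\det\Lambda_I)/k$. Now let $j$ run over the rectangles of all bad cells. There are at most $k/r^2\le\Theta$ of them, and \eqref{eq:hess} gives
\begin{equation}\label{eq:sumb}
\sum_j b_j/t\le C\Theta .
\end{equation}

\emph{Step 3: counting.} We attach the following data to $\varphi$. Each count is conditional on the preceding items.
\begin{enumerate}
\item The class of $\varphi$ in a Bronshtein partition on $[-2,3]^2$ with diameter $kt$. This square contains all the rectangles. There are at most $e^{C\Theta}$ choices.
\item The bad cells and their directions $e'$. There are at most $(k+1)^{1/r^2}\le e^{\Theta}$ choices.
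\item The positive integers $n_j:=\lfloor b_j/t\rfloor+1$. Their sum is at most $C\Theta$ by \eqref{eq:sumb}, so there are at most $2^{C\Theta}$ choices.
\item The integers $\lfloor\varphi_j(z)/t\rfloor$ for $z=(0,0),(1,0),(0,1)$. By item 1, each has at most $k+1$ possible values. This gives at most $(k+1)^{3\Theta}$ choices.
\item Let $\ell_j$ be the affine function that agrees with $\varphi_j$ at these three points. On $Q$, the function $\varphi_j-\ell_j$ is convex, vanishes at $0$, and is $2n_jt$-Lipschitz by the mean value theorem. We record its class in a Bronshtein partition of such functions with diameter $t$. There are at most $\prod_je^{Cn_j}\le e^{C\Theta}$ choices.
\end{enumerate}
The logarithm of the total number of choices is at most
\[
C\Theta\log(k+1)\le Cs^{-2}k^{-3/4}\le Cs^{-2}(a/s)^{1/4}.
\]

Suppose that $\varphi$ and $\psi$ have the same data. They have the same bad cells, and items 4 and 5 give $|\varphi-\psi|\le4t$ on these cells. By Lemma~\ref{lem:convex}(c), by \eqref{eq:hess} for both functions, and by $r\ge s$,
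\[
\sum_{I\text{ bad}}\int_I|\nabla\varphi-\nabla\psi|^2\le C(t^2/r^2+t)\le Cs^2 .
\]
The operator $P^\perp$ acts on each cell separately and is a contraction there. Combining this with \eqref{eq:good} for both functions, we get $\|P^\perp(\nabla\varphi-\nabla\psi)\|_{L^2(Q)}\le C_0s$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:size}}

\begin{lem}\label{lem:net}
Let $d\ge1$ and $0<a\le1$. There is a polytope $A_a\subset K_Q$ such that every element of $K_Q$ is within distance $a$ of $A_a$, and every nonempty $B\subset A_a$ with $\diam B\le a$ satisfies $w(B)\le Ca^{1-d/2}$.
\end{lem}

\begin{proof}
Let $T$ be a maximal subset of $K_Q$ whose mutual distances exceed $a$, and let $A_a$ be its convex hull. Maximality gives the first claim, and \eqref{eq:entropy} gives $\log\#T\le Ca^{-d}$.

If $d=1$, Dudley's bound and \eqref{eq:entropy} give $w(B)\le C\int_0^as^{-1/2}\dd s\le Ca^{1/2}$. If $d\ge3$, they give
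\[
w(B)\le w(T)\le C\int_0^2\max(s,a)^{-d/2}\dd s\le Ca^{1-d/2}.
\]
If $d=2$, take $P$ from Lemma~\ref{lem:plane}. Then $w(B)\le w(PB)+w(P^\perp T)$. Since $P$ has rank $2h^{-2}$, we have $w(PB)\le\sqrt2\,a/h\le3$. In Dudley's bound for $P^\perp T$, use $\#T$ below the scale $C_0a$ and Lemma~\ref{lem:plane} above it. This gives
\[
w(P^\perp T)\le C+C\int_a^\infty s^{-1}(a/s)^{1/8}\dd s\le C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $p:=2d/(d+2)<2$. Let $X=\nabla\varphi\in K_{q,R}$ and $z\in\mathbf{Z}^d$. By Lemma~\ref{lem:convex}(a) and H\"older's inequality, $\varphi$ is Lipschitz on $z+Q$ with constant
\[
l_z:=CR\,\big(\inf\nolimits_{z+Q^*}\rho_0\big)^{-1/q}.
\]
Its restriction to this cube has a convex $l_z$-Lipschitz extension to $\R^d$. Hence $X\mathbf{1}_{z+Q}\in J_zK_Q$, where $J_zv:=l_z\,v(\cdot-z)\mathbf{1}_{z+Q}$. The operator $J_z:L^2(Q;\R^d)\to\XX$ has norm at most
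\[
\beta_z:=l_z\big(\sup\nolimits_{z+Q}\rho_0\big)^{1/2}\le CR\exp\Big(-\Big(\frac14-\frac1{2q}\Big)|z|^2+C|z|\Big).
\]
Since $q>2$, we have $\sum_z\beta_z^p\le CR^p$.

If $\beta_z\le\gamma$, put $A^z:=\{0\}$. Then $\Gamma_\gamma(J_zK_Q,A^z)\le\beta_z^2/(2\gamma^2)\le(\beta_z/\gamma)^p$.

If $\beta_z>\gamma$, put $a:=(\gamma/\beta_z)^{2/(d+2)}$ and $A^z:=J_zA_a$. With this choice,
\[
(\beta_za/\gamma)^2=a^{-d}=(\beta_z/\gamma)^p .
\]
By \eqref{eq:entropy}, $A_a$ is a union of at most $\exp(Ca^{-d})$ sets of diameter at most $a$. By Lemma~\ref{lem:net}, their images under $J_z$ have width at most $C\beta_za^{1-d/2}$ and diameter at most $\beta_za$. Also, every element of $J_zK_Q$ is within $\beta_za$ of $A^z$. Subadditivity and \eqref{eq:wills} now give
\[
\Gamma_\gamma(J_zK_Q,A^z)\le Ca^{-d}+\frac{C\beta_za^{1-d/2}}{\gamma}+\frac{\beta_z^2a^2}{\gamma^2}\le C(\beta_z/\gamma)^p .
\]

Only finitely many $A^z$ differ from $\{0\}$, so $A:=\sum_zA^z$ is a polytope. Maps supported on different cubes are orthogonal. Therefore both $\log\Omega_\gamma$ and the squared distance add over $z$, and
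\[
\Gamma_\gamma(K_{q,R},A)\le\sum_z\Gamma_\gamma(J_zK_Q,A^z)\le C(R/\gamma)^p .\qedhere
\]
\end{proof}

\subsection{Proofs about convergence rate}\label{sec:pf_rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\|X_*\|\le R$, we have $E(X^{(0)})-E_*\le\eps_0:=LR^2$. Proposition~\ref{prop:stage} gives $E(X^{(k)})-E_*\le\eps_k$ for all $k\ge1$. By Theorem~\ref{thm:size} and \eqref{eq:param}, the cost in stage $k$ is at most $C2^k$. Moreover, $\eps_{k-1}\le16\eps_k$ and $L\gamma_k^2/\eps_k=2^k$, so
\[
2L\gamma_k^2\eps_{k-1}/\eps_k^2\le32\cdot2^k .
\]
Hence $X^{(k)}$ is available after at most $C_12^k$ steps in total, where $C_1$ depends only on $d$ and $q$. If $X^{(k)}$ is the most recent map after $n$ steps, then $n<C_12^{k+1}$. Therefore $\eps_k\le LR^2(2C_1/n)^{2+2/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\bar x$ be the mean of $\mu_*$, so that $|\bar x|\le R$. Apply the left inequality of \eqref{eq:F} with $\mu=\mu_*$, $T=\mathrm{id}$, and $S\equiv\bar x$. The integral vanishes, so $\cF(\delta_{\bar x})\le\cF(\mu_*)$. We may therefore take $X_*\equiv\bar x$.

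Let $K=A$ be the set of constant maps with values in $[-R,R]^d$. Then
\[
\Gamma_\gamma(K,A)=d\log\Big(1+\frac{2R}{\sqrt{2\pi}\,\gamma}\Big)\le d\log(1+R/\gamma).
\]
Compute $0^+$, and run one stage from it with $\gamma=\eps/(LR)$. Proposition~\ref{prop:stage} with $\Delta=LR^2/2$ gives the claim.
\end{proof}

\subsection{Proofs about optimality}\label{sec:pf_lower}

We begin with a Euclidean lower bound. The construction is that of Guzm\'an and Nemirovski \cite{GN}, and we include the proof in the form that we need.

\begin{lem}\label{lem:euclid}
Let $m=n+1$. Consider a deterministic method that queries $f$ and $\nabla f$ at $n$ points of $\R^m$ and outputs $\hat x\in\R^m$. There is a convex $f:\R^m\to\R$, with $|\nabla f|\le1$ and with $\nabla f$ $1$-Lipschitz, such that $f(\hat x)-\min_{[-1,1]^m}f\ge1/(12m)$.
\end{lem}

\begin{proof}
Put $\eta:=1/(6m)$ and regard the output as the $m$th query. At the $k$th query $x^k$, choose an unused index $i_k$ that maximizes $|x^k_i|$, and a sign $\sigma_k$ with $\sigma_kx^k_{i_k}\ge0$. Answer with the value and gradient of
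\[
f_k(x):=\min_y\Big\{\eta\,\phi_k(y)+\frac12|x-y|^2\Big\},\qquad\phi_k(y):=\max_{j\le k}(\sigma_jy_{i_j}-2j\eta).
\]
This Moreau envelope is convex and has a $1$-Lipschitz gradient. The minimizing $y$ satisfies $\nabla f_k(x)=x-y$ and $|x-y|\le\eta$.

If $j>k$ and $|y-x^k|\le\eta$, then
\[
\sigma_jy_{i_j}-2j\eta\le|x^k_{i_k}|-\eta-2k\eta\le\sigma_ky_{i_k}-2k\eta .
\]
So $\phi_m=\phi_k$ on this ball, and $f:=f_m$ is consistent with all the answers. We have $f(x^m)\ge\eta(\phi_m(x^m)-\eta)\ge-(2m+1)\eta^2\ge-\eta/2$. At the point with coordinates $x_{i_j}=-\sigma_j$, we have $f\le\eta\phi_m\le-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m:=n+1$.

\emph{Step 1: convex potentials with flat pieces.} Choose smooth nonnegative functions $\chi_0$ and $\chi_1$ that are symmetric about $7/2$ and have equal integrals. Let $\chi_0\le1$ be supported in $[2,5]$ and equal to $1$ on $[3,4]$. Let $\chi_1$ be supported in $[1,2]\cup[5,6]$. The solution of $\chi''=\chi_1-\chi_0$ with $\chi(0)=\chi'(0)=0$ is then supported in $[1,6]$. Choose also a smooth $u\ge0$ that is supported in $[1,6]$, is affine with positive slope on $[2,5]$, and satisfies $|u''|\le1$. For $|\vartheta|\le1$, the function
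\begin{equation}\label{eq:profile}
r\mapsto r^2/2+\chi(r)+\vartheta u(r)
\end{equation}
is convex and nondecreasing on $[0,\infty)$, and it is affine on $[3,4]$.

Suppose that $O_i=\{x:h_i\le|x-y_i|\le6h_i\}$, $i=1,\dots,m$, are disjoint annuli. For $\theta\in[-1,1]^m$, define
\[
u_i(x):=h_i^2u\Big(\frac{|x-y_i|}{h_i}\Big),\qquad
V(x):=\frac{|x|^2}{2}+\sum_ih_i^2\chi\Big(\frac{|x-y_i|}{h_i}\Big),\qquad
V_\theta:=V+\sum_i\theta_iu_i .
\]
Near $O_i$, the function $V_\theta$ is an affine function plus a rescaled radial function with profile \eqref{eq:profile}. Outside the annuli it equals $|x|^2/2$. Hence $0\preceq\nabla^2V_\theta\preceq C\,\mathrm{Id}$. Also, $u_i\ge0$ and $|\nabla^2u_i|\le C$, so Taylor's formula gives
\begin{equation}\label{eq:self}
|\nabla u_i|^2\le Cu_i .
\end{equation}
Both $V$ and $u_i$ are affine on each radial segment of $\{3h_i\le|x-y_i|\le4h_i\}$. Put $p_i(\mu):=\int u_i\dd\mu$.

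\emph{Step 2: a cube of measures.} We choose the annuli and maps $T_t\in\cB$ that depend affinely on $t\in[-1,1]^m$. The measures $\nu_t:=(T_t)_\#\mu_0$ will satisfy, for some $\alpha,R_0>0$,
\begin{equation}\label{eq:family}
\begin{gathered}
\int V\dd\nu_t\text{ is affine in }t,\qquad m_q(\nu_t)\le R_0,\\
p_i(\nu_t)=\bar p_i+\kappa_it_i\le\alpha,\qquad b:=\min_i\kappa_i\ge c\alpha .
\end{gathered}
\end{equation}

For $q>2$, let $h_i=h:=1/(13\lceil m^{1/d}\rceil)$. Let the $y_i$ be the centers of $m$ distinct cubes in the grid of side $13h$ in $Q$. Fix a smooth nonzero $v\ge0$ that is supported in $[3,4]$ and satisfies $|v'|\le1/2$. Put
\[
T_t(x):=x+\sum_it_i\,h\,v\Big(\frac{|x-y_i|}{h}\Big)\frac{x-y_i}{|x-y_i|}.
\]
The function $r\mapsto r+t_iv(r)$ is an increasing bijection of $[3,4]$. So $T_t$ is a gradient with positive definite Jacobian, and it moves points only within the radial segments of Step 1. This gives the affine dependence in \eqref{eq:family}, with
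\[
\kappa_i=u'(3)\,h^2\int v(|x-y_i|/h)\dd\mu_0\ge ch^{d+2},\qquad p_i(\nu_t)\le Ch^2\mu_0(O_i)\le Ch^{d+2}.
\]
Since $|T_t(x)|\le|x|+1$, \eqref{eq:family} holds with $\alpha=Cm^{-1-2/d}$ and $R_0=C$.

For $q=2$, let $y_i=0$ and $h_i=10^i$. Divide $\R^d$ into a ball $D_0$ about the origin and consecutive spherical shells $D_1,\dots,D_m$, the last one unbounded, with $\mu_0(D_i)=h_i^{-2}$ for $i\ge1$. Put $T_t:=0$ on $D_0$ and
\[
T_t(x):=\frac{7+t_i}{2}\,h_i\,\frac{x}{|x|}\qquad(x\in D_i,\ i\ge1).
\]
The radial profile is nonnegative and nondecreasing, so $T_t\in\cB$. Here $p_i(\nu_t)=u((7+t_i)/2)$, and \eqref{eq:family} holds with $\alpha=u(4)$ and $R_0^2=16m$.

In both cases, define $\cH(\nu_t):=-\int V\dd\nu_t$, and let $\cH:=+\infty$ at all other measures. The map $t\mapsto\nu_t$ is continuous and injective on a compact set, so $\cH$ is lower semicontinuous. The only element of $\cB$ that represents $\nu_t$ is $T_t$. Hence Assumption~\ref{as:H} holds by \eqref{eq:family}.

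\emph{Step 3: embedding a Euclidean function.} Let $f:\R^m\to\R$ be any convex function with $|\nabla f|\le1$ and with $\nabla f$ $1$-Lipschitz. Fix a smooth, concave, nondecreasing $\zeta$ such that $\zeta(s)=s$ for $s\le\alpha$, $\zeta$ is constant on $[2\alpha,\infty)$, and $|\zeta''|\le C/\alpha$. Define
\[
x(p):=\Big(\frac{\zeta(p_i)-\bar p_i}{b}\Big)_{i\le m},\qquad
\Psi(p):=\sum_i\big(p_i-\zeta(p_i)\big)+b\,f(x(p)).
\]
The function $f$ is a supremum of affine functions with slopes $\omega\in[-1,1]^m$. Therefore $\Psi$ is a supremum of functions $\sum_i(p_i-(1-\omega_i)\zeta(p_i))+\text{const}$, and so it is convex. Moreover,
\begin{equation}\label{eq:dPsi}
\partial_i\Psi(p)=1-\big(1-\partial_if(x(p))\big)\zeta'(p_i)\in[-1,1].
\end{equation}
Put
\[
\cF(\mu):=\int V\dd\mu+\Psi(p(\mu)),\qquad\theta(\mu):=\nabla\Psi(p(\mu)),\qquad\cG[\mu]:=\nabla V_{\theta(\mu)} .
\]

We verify \eqref{eq:F}. With $\theta=\theta(S_\#\mu)$, convexity of $\Psi$ and of $V_\theta$ gives
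\[
\cF(T_\#\mu)-\cF(S_\#\mu)\ge\int\big(V_\theta(T)-V_\theta(S)\big)\dd\mu\ge\int\nabla V_\theta(S)\cdot(T-S)\dd\mu .
\]
For the upper bound, put $\xi:=T-S$ and $X_s:=S+s\xi$. Regard $\cF$, $p$, and $\theta$ at $(X_s)_\#\mu$ as functions of $s\in[0,1]$. The derivative $\cF'=\int\nabla V_\theta(X_s)\cdot\xi\dd\mu$ is Lipschitz in $s$, and almost everywhere
\[
\cF''=\int\xi\cdot\nabla^2V_\theta(X_s)\,\xi\dd\mu+\sum_i\theta_i'p_i' .
\]
By \eqref{eq:dPsi} and the Lipschitz bound on $\nabla f$,
\[
\sum_i\theta_i'p_i'\le\sum_i\Big(2|\zeta''(p_i)|+\frac{\zeta'(p_i)^2}{b}\Big)(p_i')^2\le\frac C\alpha\sum_{i:\,p_i\le2\alpha}(p_i')^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:self} give
\[
(p_i')^2=\Big(\int\nabla u_i(X_s)\cdot\xi\dd\mu\Big)^2\le Cp_i\int_{\{X_s\in O_i\}}|\xi|^2\dd\mu .
\]
Since the annuli are disjoint, $\cF''\le L_0\int|\xi|^2\dd\mu$ with a constant $L_0$ that depends only on $d$. Thus Assumption~\ref{as:F} holds with constant $L_0$.

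\emph{Step 4: reduction.} By \eqref{eq:family},
\[
\cE(\nu_t)=b\,f\big((\kappa_it_i/b)_{i\le m}\big).
\]
A minimizer exists by compactness, so $(\cF,\cH)\in\mathfrak{C}(L_0,R_0,q)$. The points $(\kappa_it_i/b)_i$ cover $[-1,1]^m$, so $\min\cE\le b\min_{[-1,1]^m}f$.

The functional $\cH$ does not depend on $f$. A query at any $\mu\in\PP$ can be answered from $f$ and $\nabla f$ at the single point $x(p(\mu))$. Hence a method with $n$ queries for \eqref{eq:problem} yields a method as in Lemma~\ref{lem:euclid}, with output $\hat x=x(p(\hat\mu))$. Either $\cE(\hat\mu)=+\infty$ or $\cE(\hat\mu)=bf(\hat x)$. So, for some $f$,
\[
\cE(\hat\mu)-\min\cE\ge\frac{b}{12m}\ge\frac{c\alpha}{m}.
\]

Finally, put $\lambda:=R/R_0$. Replace $\cF$ by $\mu\mapsto(L/L_0)\lambda^2\cF((\mathrm{id}/\lambda)_\#\mu)$, and rescale $\cH$ in the same way. The new pair belongs to $\mathfrak{C}(L,R,q)$, and the lower bound becomes $cLR^2\alpha/(R_0^2m)$. By Step 2, this is at least $cLR^2m^{-2-2/d}$ for $q>2$, and at least $cLR^2m^{-2}$ for $q=2$. Since $m\le2n$, the theorem follows.
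\end{proof}

\end{document}
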